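\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A\arabic{lemma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\law}{\mathcal{L}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\XN}{\mathcal{X}_N}
\newcommand{\EP}{\mathcal{P}}
\newcommand{\Qmin}{\widehat{Q}_{\min}}
\newcommand{\Cu}{\overline{C}_N}
\newcommand{\Cl}{\underline{C}_N}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\avto}{\rightsquigarrow}

\begin{document}

\title{What Matching Recovers in Long Panels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We derive the limit of the matching estimator of Arellano and Bonhomme (2019) when the number of periods $T$ grows with the number of individuals $N$. We assume that shocks are i.i.d.\ over time, that all moments are finite, and that the penalization is relaxed slowly. In the fixed-effects model with errors that have a density, the error distributions are consistently estimated, on average over periods, if and only if $T=o(\log N)$. When $(\log N)/T\to r\in(0,\infty)$, the estimates converge instead to Shannon's optimal reproduction distribution at rate $r$. This distribution has finite support if the errors are bounded. In the permanent-transitory income model with Gaussian shocks, the entire bias falls on the permanent shocks up to an explicit threshold. Beyond it, their estimated distribution collapses to a point. If the transitory variance is twice the permanent one, the threshold is $T\sim\log_2N$. None of these limits depends on the number of simulation draws.
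\end{abstract}

\section{Introduction}

This paper determines how long a panel can be before estimation by matching breaks down, and what the method estimates once it does. Arellano and Bonhomme (2019, AB hereafter) consider $T$ outcomes that are linear in independent latent factors. They represent each factor by $N$ ordered values, combine these through random permutations, and choose them so that the simulated outcomes can be matched closely to the observed ones. They establish consistency for fixed $T$, and leave rates of convergence open.

In their two panel examples, the fixed-effects model and the permanent-transitory model, the distribution of a shock is identified from two or three adjacent periods. One might therefore expect further periods to do no harm. We show that consistency extends to $T=o(\log N)$, and fails when $T$ is of order $\log N$. Our limit results assume shocks that are i.i.d.\ over time with finite moments, and penalization constants that are relaxed slowly as $N$ grows. Convergence is in Wasserstein distance, on average over periods.

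Our first main result concerns the fixed-effects model with an arbitrary error density. Let $r$ be the limit of $(\log N)/T$. The distribution of the fixed effect is recovered for every $r$. The estimated error distributions converge to the distribution that an optimal lossy code would use to describe the errors with $r$ nats per period. For bounded errors and finite $r$ this limit has finitely many support points, so the estimator finds discrete types in a continuous population.

Our second main result concerns the permanent-transitory model. Here matching subtracts a Gaussian variable of explicit variance from the permanent shocks, provided they contain one, and leaves the transitory shocks intact. For Gaussian shocks we also solve the case where the variance to be subtracted exceeds the permanent variance. The estimated permanent shocks are then zero in the limit, and all income risk is classified as transitory. Table \ref{tab} illustrates the formula.

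\begin{table}[ht]
\caption{Share of the permanent variance recovered by matching}\label{tab}
\begin{center}
\begin{tabular}{l||ccccc}
 & $T=4$ & $T=5$ & $T=8$ & $T=10$ & $T=20$\\\hline
$N=2^{10}$ & 0.88 & 0.75 & 0.29 & 0 & 0\\
$N=2^{20}$ & 1.00 & 0.98 & 0.88 & 0.75 & 0
\end{tabular}
\end{center}
{\footnotesize\textit{Notes: Gaussian shocks, with transitory variance twice the permanent variance. The entries evaluate the limit in Theorem \ref{thPT} at $r=(\log N)/T$, which gives $\max\{0,1-4N^{-2/T}\}$. They are not simulation results.}}
\end{table}

The mechanism is as follows. Assigning a simulated individual to one of $N$ observed individuals conveys at most $\log N$ nats, and these must be shared among $T$ periods. The least squares step then removes from the factors the variation that the match could not track. The same reasoning gives a lower bound for general loadings. That bound covers every iterate of AB's algorithm and, for bounded factors, fixed penalization constants that leave some slack.

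The closest statistical result we know of is due to Feizi \textit{et al.} (2017). In a one-parameter Gaussian family of dimension $d$, they obtain the slow rate $n^{-2/d}$ for the minimum Wasserstein estimator. Bernton \textit{et al.} (2019) ask whether a bias of this kind matters in multivariate models. Neither paper derives the limit of an estimator in growing dimension. Moreover, the estimator studied here is nonparametric, with more free parameters than there are entries in the data matrix.

We borrow several ideas from information theory. Random coding and the distortion-rate function are due to Shannon (1959); see Berger (1971). Transport under an information constraint, and its relation to random codes, is studied by Saldi \textit{et al.} (2015), Bai \textit{et al.} (2020), and Liu (2026). Weissman and Ordentlich (2005) and Mao \textit{et al.} (2011) show that the output of a good code resembles the optimal reproduction distribution, whose discreteness goes back to Fix (1978) and Rose (1994). Yang \textit{et al.} (2023), building on Rigollet and Weed (2018), relate that distribution to Gaussian deconvolution. Our contribution is to show that AB's estimator behaves as such a code, although it is fitted to the sample it encodes, and to determine which latent factors bear the loss. The limit beyond the threshold is not the classical water-filling solution, since that solution lies outside the factor model.

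Section \ref{secModel} presents the models and the estimator. Section \ref{secLower} gives the lower bound, Section \ref{secLimits} the two limit theorems, and Section \ref{secConc} concludes. All proofs are in the appendix.

\section{Independent factor models and matching}\label{secModel}

Let $Y=AX$, where $A=(a_{tk})$ is a known $T\times K$ matrix with columns $A_k$, and $X$ has independent components $X_k\sim F_k$. We observe $Y^i=AX^i$, $i=1,\dots,N$. The dimensions and the loadings may depend on $N$, and all limits are taken as $N\to\infty$.

\paragraph{Fixed effects.} The first model has $K=T+1$ factors:
\begin{equation}\label{FE}
Y_t=\alpha+\varepsilon_t,\quad t=1,\dots,T,\qquad \alpha\sim F_\alpha,\quad \varepsilon_t\sim F_\varepsilon .
\end{equation}

\paragraph{Permanent and transitory shocks.} In the second model $Y_t$ is income growth:
\begin{equation}\label{PT}
Y_t=v_t+\varepsilon_t-\varepsilon_{t-1},\quad t=1,\dots,T,\qquad v_t\sim F_v,\quad\varepsilon_t\sim F_\varepsilon .
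\end{equation}
We use AB's $2T-1$ factors. The factors $v_1-\varepsilon_0,v_2,\dots,v_{T-1},v_T+\varepsilon_T$ load on the unit vectors $e_1,\dots,e_T$, and $\varepsilon_t$ loads on $e_t-e_{t+1}$ for $1\le t<T$. In both models the distributions $F_\alpha,F_v,F_\varepsilon$ are fixed. As in AB, the estimator does not impose that they are constant over time.

\paragraph{The estimator.} Let $\XN$ be the convex set of arrays $x=(x_{ik})\in\mathbb{R}^{N\times K}$ that satisfy, for all $i$ and $k$:
$$|x_{ik}|\le\Cu,\qquad \Cl\le(N+1)(x_{i+1,k}-x_{ik})\le\Cu,\qquad \sum_{i=1}^Nx_{ik}=0 .$$
We allow for any number $R=R_N\ge1$ of predictions per observation. Divide $\{1,\dots,NR\}$ into $R$ blocks of size $N$. On each block let $\sigma_k$ be a uniform random bijection onto $\{1,\dots,N\}$, independently across blocks and factors and of the sample. The predictions are $Z^j(x)=\sum_kA_kx_{\sigma_k(j),k}$. A \emph{matching} is a non-negative $N\times NR$ matrix $\gamma$ with row sums $1/N$ and column sums $1/(NR)$. Define:
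\begin{equation}\label{obj}
\wh Q(x,\gamma)=\frac1T\sum_{i,j}\gamma_{ij}\|Y^i-Z^j(x)\|^2,\qquad \wh Q(x)=\min_\gamma\wh Q(x,\gamma),\qquad \Qmin=\min_{x\in\XN}\wh Q(x).
\end{equation}
AB's baseline estimator $\wh X$ minimizes $\wh Q(x)$ on $\XN$ with $R=1$. Their algorithm alternates between a matching step, which minimizes over $\gamma$, and an update step, which minimizes over $x$. The estimate $\wh F_k$ of $F_k$ is the empirical distribution of $\wh X_{1k},\dots,\wh X_{Nk}$.

\begin{assumption}\label{as1}$\quad$

$(i)$ (Loadings) For a constant $L$, we have $K\le LT$ and $\sum_k|a_{tk}|\le L$ for all $t$.

$(ii)$ (Sampling) $X^1,\dots,X^N$ are i.i.d.\ copies of $X$. The factors have mean zero and, for each $p\geq 1$, $\E|X_k|^p$ is bounded uniformly in $k$ and $N$.

$(iii)$ (Penalization) $0\le\Cl\le\Cu\le N^{o(1)}$.
\end{assumption}

We write $W_2$ for the quadratic Wasserstein distance, $I$ for mutual information, and $h$ for differential entropy, with natural logarithms. The \emph{entropy power} of $Y$ is $\EP(Y)=e^{2h(Y)/T}/(2\pi e)$. The symbol $\delta_N$ denotes a deterministic sequence of order $N^{-1/2+o(1)}$, which may change from line to line.

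\section{A lower bound for general loadings}\label{secLower}

\begin{theorem}\label{thLB}
Let Assumption \ref{as1} hold. Let $\wh X$ minimize $\wh Q(\cdot,\gamma)$ on $\XN$ for some matching $\gamma$, which may depend on the data.

$(i)$ If $\Cl=0$, then:
$$\frac1T\sum_{k=1}^K\|A_k\|^2\left(\Var(F_k)-\Var(\wh F_k)\right)\ge\EP(Y)\,N^{-2/T}-O_p(\delta_N).$$

$(ii)$ Suppose instead that $|X_k|\le L$ for all $k$. Let $x^0$ be the array $F_k^{-1}(\frac i{N+1})$ with its column means removed, and suppose that $\theta x^0\in\XN$ for a fixed $\theta\in(0,1)$. Then:
$$\max_{i,k}\left|\wh X_{ik}-F_k^{-1}\left(\frac i{N+1}\right)\right|\ge\frac{1-\theta}{10L^3}\,\EP(Y)\,N^{-2/T}-O_p(\delta_N).$$
\end{theorem}

The theorem applies to the global minimizer and to the output of every update step. The condition on $\theta$ holds for large $N$ under AB's penalization assumption, provided the derivatives of the true quantile functions exceed $\lim\Cl$ by a fixed margin.

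Adding an independent vector cannot reduce entropy. Hence $\EP(Y)$ is bounded away from zero in (\ref{FE}) if $\varepsilon_t$ has a bounded density, and in (\ref{PT}) if $v_t$ does. Part $(ii)$ then shows that the conclusion of AB's Theorem 1 requires $T=o(\log N)$. For fixed $T\ge5$ and $\EP(Y)>0$, part $(i)$ rules out root-$N$ estimation of the vector of factor variances, in line with Feizi \textit{et al.} (2017). The constant in part $(i)$ cannot be improved: by Theorem \ref{thFE} below, it is attained in the Gaussian fixed-effects model when $T$ is proportional to $\log N$.

\section{Limits in long panels}\label{secLimits}

We now characterize what the estimator converges to.

\begin{assumption}\label{as2}$\quad$

$(i)$ (Panel length) $T\to\infty$ and $(\log N)/T\to r\in[0,\infty]$.

$(ii)$ (Weak constraint) $\Cl\to0$ and $\Cu\to\infty$.

$(iii)$ (Minimization) $\wh X\in\XN$ and $\wh Q(\wh X)\le\Qmin+\epsilon_N$, for constants $\epsilon_N\to0$.
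\end{assumption}

Part $(ii)$ is the asymptotic counterpart of the choice $(\Cl,\Cu)=(0,10000)$ in AB's application. It serves only to ensure that elements of $\XN$ can approximate the limit distributions. We write $\wh F_\varepsilon\avto G$ when:
$$\frac1T\sum_{t=2}^{T-1}\E\,W_2^2\left(\wh F_{\varepsilon_t},G\right)\to0,$$
and likewise for $v$. On the real line, $W_2$ is the $L^2$ distance between quantile functions. By Jensen's inequality, the limits below are therefore unchanged if $\wh X$ is averaged over repeated draws of the permutations, as AB suggest.

\subsection{Fixed effects}

The distortion-rate function of $F_\varepsilon$ is:
\begin{equation}\label{DR}
D(r)=\min\left\{\E(\varepsilon-\wt\varepsilon)^2:\ \varepsilon\sim F_\varepsilon,\ I(\varepsilon;\wt\varepsilon)\le r\right\},
\end{equation}
where the minimum is over joint distributions of $(\varepsilon,\wt\varepsilon)$. If $F_\varepsilon$ has a density, all minimizers give $\wt\varepsilon$ the same distribution $F_\varepsilon^{(r)}$, called the \emph{optimal reproduction distribution} (Lemma \ref{lemRD}). It is the point mass at zero for $r=0$, and $F_\varepsilon$ for $r=\infty$.

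\begin{theorem}\label{thFE}
In model (\ref{FE}), let $F_\varepsilon$ have a density, and let Assumptions \ref{as1} and \ref{as2} hold. Then:
$$\E\,W_2^2(\wh F_\alpha,F_\alpha)\to0\qquad\text{and}\qquad\wh F_\varepsilon\avto F_\varepsilon^{(r)} .$$
If $r<\infty$, then $\Var(F_\varepsilon^{(r)})=\Var(F_\varepsilon)-D(r)<\Var(F_\varepsilon)$. If in addition $F_\varepsilon$ has bounded support, then $F_\varepsilon^{(r)}$ has finite support.
\end{theorem}

Passing to subsequences shows that, when $T\to\infty$, we have $\wh F_\varepsilon\avto F_\varepsilon$ if and only if $T=o(\log N)$. The failure is specific to the estimator. Indeed, the empirical distribution of the within residuals $Y^i_t-T^{-1}\sum_{t'}Y^i_{t'}$ is consistent for $F_\varepsilon$ whenever $N,T\to\infty$.

For $0<r<\infty$, the limit $F^{(r)}_\varepsilon$ is the population maximum likelihood deconvolution of $F_\varepsilon$ by a Gaussian error whose variance depends on $r$. Matching thus corrects for a measurement error that is not in the model. For example, $\Nor(0,\sigma^2)$ errors are estimated as $\Nor(0,\sigma^2(1-e^{-2r}))$.

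\subsection{Permanent and transitory shocks}

Suppose that $F_v$ has a bounded density. By stationarity, $\overline\EP=\lim_{T\to\infty}\EP(Y)$ exists, and it is positive and finite. Let $\sigma_v^2$ and $\sigma_\varepsilon^2$ be the shock variances, and define:
$$u(\omega)=2-2\cos\omega,\qquad S(\omega)=\sigma_v^2+\sigma_\varepsilon^2u(\omega),\qquad\langle f\rangle=\frac1\pi\int_0^\pi f(\omega)\,d\omega .$$
With Gaussian shocks, $\overline\EP$ is the variance of the one-step forecast error:
\begin{equation}\label{Pbar}
\overline\EP=\exp\langle\log S\rangle=\tfrac12\left(\sigma_v^2+2\sigma_\varepsilon^2+\sqrt{\sigma_v^4+4\sigma_v^2\sigma_\varepsilon^2}\right).
\end{equation}
For $s>0$ and $b\ge0$, let $\beta(\omega)$ be the positive root of the first equation below, and consider the other two as equations in $(s,b)$:
\begin{equation}\label{sys}
b\,u\beta^2+s\beta=S,\qquad\langle(1-\beta)u\rangle=0,\qquad\left\langle\log\frac S{s\beta}\right\rangle=2r .
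\end{equation}

\begin{theorem}\label{thPT}
In model (\ref{PT}), let $F_v$ have a bounded density, and let the characteristic functions of $F_v$ and $F_\varepsilon$ have no real zeros. Let Assumptions \ref{as1} and \ref{as2} hold with $r\in(0,\infty]$, and set $s_0=\overline\EP e^{-2r}$.

$(i)$ If $F_v=G*\Nor(0,s_0)$ for some distribution $G$, then:
$$\wh F_v\avto G\qquad\text{and}\qquad\wh F_\varepsilon\avto F_\varepsilon.$$
In particular, both distributions are recovered when $r=\infty$.

$(ii)$ If both shocks are Gaussian with positive variances and $s_0>\sigma_v^2$, then (\ref{sys}) has a solution with $s>\sigma_v^2$ and $0<b<\sigma_\varepsilon^2$, and:
$$\wh F_v\avto\text{the point mass at zero}\qquad\text{and}\qquad\wh F_\varepsilon\avto\Nor(0,b).$$
\end{theorem}

For Gaussian shocks the two parts cover every $r>0$. The average estimated permanent variance converges to:
$$\max\left\{0,\ \sigma_v^2-\overline\EP e^{-2r}\right\}.$$
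The threshold is $T\sim2\log N/\log(\overline\EP/\sigma_v^2)$, and it falls as transitory risk rises. When $\sigma_\varepsilon^2=2\sigma_v^2$, equation (\ref{Pbar}) gives $\overline\EP=4\sigma_v^2$, which is the case in Table \ref{tab}.

\paragraph{Remark: non-Gaussian shocks.} Part $(i)$ covers permanent shocks that are finite Gaussian mixtures with component variances at least $s_0$, subject to the condition on characteristic functions. The limit $G$ has a smaller variance than $F_v$ but the same cumulants of order three and above. If $G$ is not degenerate, its skewness coefficient is therefore the true one multiplied by $(1-s_0/\sigma_v^2)^{-3/2}$.

\section{Conclusion}\label{secConc}

In the models studied here, matching complete histories requires a sample size that grows faster than exponentially in the length of the panel. With fewer individuals, it can make continuous errors appear discrete and permanent risk disappear. Additional simulation draws do not help. AB's application uses subpanels with three growth rates, so our limits do not contradict its findings. They provide a statistical reason to keep the subpanels short even when attrition is not a concern. We have not determined the limit in model (\ref{PT}) for non-Gaussian shocks outside Theorem \ref{thPT}$(i)$, the limits of local minima, or the accuracy of the formulas at small $T$.

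\appendix
\renewcommand{\theequation}{A\arabic{equation}}
\setcounter{equation}{0}
\bigskip
\begin{center}{\Large APPENDIX}\end{center}

\section{Proofs}

\subsection{Preliminaries}

We write $\law$ for a distribution, $H$ for discrete entropy, and $\KL$ for relative entropy. We use the weak lower semicontinuity of $\KL$ and $I$, the joint convexity of $W_2^2$, and the inequality $\sum_iI(U_i;W)\le I(U_1,\dots,U_n;W)$ for independent $U_i$, which we call superadditivity.

Under Assumption \ref{as1}, every moment of $\|Y\|/\sqrt T$ is bounded. With $w_k=LT^{-1}\sum_t|a_{tk}|$, we also have, for all $z\in\mathbb{R}^K$:
\begin{equation}\label{load}
\frac1T\|Az\|^2\le\sum_kw_kz_k^2,\qquad\sum_kw_k\le L^2,\qquad\frac1T\sum_{k,l}|A_k'A_l|\le L^2 .
\end{equation}

\paragraph{Permutations.} We generate $\sigma_k(j)$ as the rank of $V^j_k$ within its block, where $V^1,\dots,V^{NR}$ are i.i.d.\ uniform on $(0,1]^K$ and independent of the sample. For $k\ne l$:
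\begin{equation}\label{orth}
\E\sup_{x\in\XN}\left|\frac1{NR}\sum_jx_{\sigma_k(j),k}\,x_{\sigma_l(j),l}\right|\le\delta_N .
\end{equation}
It suffices to check this for one block. Let $n_{ab}=\#\{j:\sigma_k(j)\le a,\ \sigma_l(j)\le b\}$. Since the columns of $x$ are centered, summation by parts expresses the average as:
$$\sum_{a,b<N}(x_{a+1,k}-x_{ak})(x_{b+1,l}-x_{bl})\left(\frac{n_{ab}}N-\frac{ab}{N^2}\right).$$
Its absolute value is at most $\Cu^2\max_{a,b}|n_{ab}/N-ab/N^2|$. Each $n_{ab}$ is hypergeometric. By Hoeffding's inequality and a union bound, the maximum has expectation $O(\sqrt{\log N/N})$.

\paragraph{From weak convergence to $\boldsymbol{W_2}$.} Let random distributions $G_N$ on $\mathbb{R}$ converge weakly in probability to a fixed $G$. Then:
\begin{equation}\label{UI}
\limsup\E\int z^2dG_N\le\int z^2dG<\infty\quad\Longrightarrow\quad\E\,W_2^2(G_N,G)\to0 .
\end{equation}
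Indeed, the conclusion holds after censoring both distributions at $\pm M$. Censoring moves $G_N$ by at most $\int(z^2-z^2\wedge M^2)\,dG_N$ in $W_2^2$. The upper limit of the expectation of this integral is at most the same integral under $G$, which vanishes as $M\to\infty$.

\subsection{The information in a matching}

The first lemma shows that a matched pair shares at most $\log N+o(T)$ nats, even though $\wh X$ depends on the data.

\begin{lemma}\label{lemInfo}
Let Assumption \ref{as1} hold, and let $\wh X$ be any random element of $\XN$. There exist a finite-valued function $\Theta$ of $\wh X$, a finite-valued random vector $\zeta\in\mathbb{R}^K$, and a uniform index $i^*$ independent of $(X^1,\dots,X^N,\wh X)$, such that $X^*=X^{i^*}$ satisfies:

$(a)$ $\left|T^{-1}\E\|A(X^*-\zeta)\|^2-\E\wh Q(\wh X)\right|\le\delta_N$.

$(b)$ $\E\,W_2^2(\law(\zeta_k|\Theta),\wh F_k)\le\delta_N$ for all $k$, and $|\E\zeta_k\zeta_l|\le\delta_N$ for all $k\ne l$.

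$(c)$ $I(X^*;\Theta)\le T\delta_N$ and $I(X^*;\zeta,\Theta)\le\log N+T\delta_N$.

$(d)$ $\E\KL(\law(\zeta|\Theta)\,\|\,\nu_\Theta)\le T\delta_N$, for some product measures $\nu_\Theta$ on $\mathbb{R}^K$.
\end{lemma}

\begin{proof}
Obtain $\Theta$ by rounding the entries of $\wh X$ toward zero to multiples of $N^{-1/2}$. Each column of $\Theta$ is nondecreasing, so it is determined by how often each of at most $2\Cu\sqrt N+1$ values occurs. Hence:
\begin{equation}\label{ent}
H(\Theta)/N\le K(2\Cu\sqrt N+1)\log(N+1)/N\le T\delta_N .
\end{equation}
Let $\gamma$ be an optimal matching at $\wh X$. Conditionally on all variables introduced so far, draw $(i^*,j^*)$ from $\gamma$. Because the margins of $\gamma$ are constant, each index taken separately is uniform and independent of those variables. Set:
$$V^*=V^{j^*},\qquad\xi_k=\wh X_{\sigma_k(j^*),k},\qquad\zeta_k=\Theta_{\lceil NV^*_k\rceil,k}.$$

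Given $V^j_k=p$, the variable $\sigma_k(j)-1$ is binomial with parameters $(N-1,p)$. Thus $\E(\sigma_k(j)-\lceil NV_k^j\rceil)^2\le N/4+1$. The bound on increments in $\XN$ then gives $\E(\zeta_k-\xi_k)^2\le\delta_N^2$.

We have $T^{-1}\E\|A(X^*-\xi)\|^2=\E\wh Q(\wh X)$ and $|\xi_k|,|\zeta_k|\le\Cu$. Part $(a)$ follows from (\ref{load}) and Cauchy--Schwarz. The second claim in $(b)$ follows in the same way from (\ref{orth}). For the first claim, note that $\Theta_{\sigma_k(j^*),k}$ is within $\delta_N$ of $\zeta_k$ in $L^2$. Its distribution given $\Theta$ is the empirical distribution of column $k$ of $\Theta$, which is within $N^{-1/2}$ of $\wh F_k$ in $W_2$.

Let $\mathbf X=(X^i)_i$ and $\mathbf V=(V^j)_j$. By superadditivity and the independence of $\mathbf X$ and $\mathbf V$:
\begin{align*}
I(X^*;\Theta)&\le\frac1N\sum_iI(X^i;\Theta)\le\frac{H(\Theta)}N,\\
I(V^*;\mathbf X,\Theta)&\le\frac1{NR}\sum_jI(V^j;\mathbf X,\Theta)\le\frac{I(\mathbf V;\Theta\,|\,\mathbf X)}{NR}\le\frac{H(\Theta)}N .
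\end{align*}
Since $i^*$ takes $N$ values, we also have:
$$I(X^*;V^*|\Theta)\le I(\mathbf X,i^*;V^*|\Theta)\le I(V^*;\mathbf X,\Theta)+\log N .$$
As $\zeta$ is a function of $(V^*,\Theta)$, part $(c)$ follows from the chain rule and (\ref{ent}). Lastly, let $\nu_\Theta$ be the product of the empirical distributions of the columns of $\Theta$. Since $V^*$ is uniform on the cube, data processing bounds the left side of $(d)$ by $I(V^*;\Theta)$.
\end{proof}

From now on we write $Y^*=AX^*$ and $Z^*=A\zeta$. Note that $X^*$ is distributed as $X$.

The second lemma shows that this amount of information can be attained. It is a two-sided form of the truncation argument used for soft covering (e.g., Cuff, 2013). By the \emph{density ratio} of a coupling we mean its density with respect to the product of its marginals.

\begin{lemma}\label{lemUp}
Let Assumptions \ref{as1} and \ref{as2}$(ii)$ hold. Let $\wt X$ have independent components, with distributions taken from a fixed finite list of centered distributions with finite fourth moments. Let $\Pi$ be a coupling of $\mu=\law(AX)$ and $\nu=\law(A\wt X)$. Suppose that some measure $\Pi'\le\Pi$ has mass tending to one and satisfies $\Pi'\le\eta_NN\,\mu\otimes\nu$, where $\eta_N\to0$. Then:
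$$\E\Qmin\le\frac1T\int\|y-z\|^2d\Pi+o(1).$$
\end{lemma}

The hypothesis holds if the density ratio of $\Pi$ is at most $\eta_NN$ with $\Pi$-probability tending to one. It also holds if $\Pi$ is the image of a coupling of $X$ and $\wt X$ with that property.

\begin{proof}
Let $G_k=\law(\wt X_k)$. We can approximate $G_k^{-1}$ in $L^2$ by Lipschitz functions with slopes bounded away from zero. Evaluating these at $i/(N+1)$ and centering gives deterministic arrays $x\in\XN$ whose columns have empirical distributions within $o(1)$ of $G_k$ in $W_2$, uniformly in $k$. We bound $\E\wh Q(x)$. By convexity of $W_2^2$ we may take $R=1$.

Let $\wt X^j_k=G_k^{-1}(V^j_k)$ and $\wt Z^j=A\wt X^j$, so that the $\wt Z^j$ are i.i.d.\ draws from $\nu$. The sequences $\wt X_k^j$ and $x_{\sigma_k(j),k}$ are in the same order. Their mean squared difference is thus the squared $W_2$ distance between their empirical distributions, whose expectation vanishes uniformly in $k$. By (\ref{load}), replacing $Z^j(x)$ by $\wt Z^j$ changes $\E\wh Q(x)$ by $o(1)$.

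Let $\ell=d\Pi'/d(\mu\otimes\nu)$ and $\ell_{ij}=\ell(Y^i,\wt Z^j)$. Define:
$$\rho_i=\frac1N\sum_j\ell_{ij},\qquad\kappa_j=\frac1N\sum_i\ell_{ij},\qquad\gamma'_{ij}=\frac{\ell_{ij}}{N^2\max\{1,\rho_i,\kappa_j\}} .$$
The row and column sums of $\gamma'$ are at most $1/N$, and its expected cost is at most $T^{-1}\int\|y-z\|^2d\Pi$. Its mass is at least:
$$\frac1{N^2}\sum_{i,j}\ell_{ij}-\frac1N\sum_i(\rho_i-1)_+-\frac1N\sum_j(\kappa_j-1)_+ .$$
Given $Y^i$, the variable $\rho_i$ has mean at most $1$ and variance at most $\eta_N$. Hence $\E(\rho_i-1)_+\le\sqrt{\eta_N}$, and the same holds for $\kappa_j$. The mass $m$ missing from $\gamma'$ therefore satisfies $\E m\to0$.

Complete $\gamma'$ to a matching in any way. By Cauchy--Schwarz, the added expected cost is at most:
$$\frac2T\sqrt{\E m}\left(\sqrt{\E\|Y\|^4}+\sqrt{\E\|A\wt X\|^4}\right)=o(1).\qedhere$$
\end{proof}

\paragraph{Cell couplings.} Given a variable with finite variance and $\eta>0$, partition the line into finitely many intervals of positive probability. Couple the variable with a copy that is conditionally independent given the interval. For a suitable partition the mean squared difference is at most $\eta$, and the density ratio is bounded by a constant $C_\eta$.

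In either model, applying this coupling independently to all factors gives a density ratio of at most $C_\eta^K$. This is $o(N)$ when $r=\infty$. By Lemma \ref{lemUp} and (\ref{load}):
\begin{equation}\label{rinf}
\E\Qmin\to0\quad\text{if }r=\infty .
\end{equation}

\subsection{Proof of Theorem \ref{thLB}}

\paragraph{Lower bound on the objective.} Apply Lemma \ref{lemInfo} to a global minimizer, and let $d=T^{-1}\E\|Y^*-Z^*\|^2$. The Gaussian maximizes entropy for a given second moment, so $I(Y^*;Z^*)\ge h(Y)-\frac T2\log(2\pi ed)$. Part $(c)$ gives $d\ge\EP(Y)N^{-2/T}e^{-2\delta_N}$. Since $\EP(Y)\le\E\|Y\|^2/T$ is bounded, part $(a)$ yields $\E\Qmin\ge\EP(Y)N^{-2/T}-\delta_N$.

Next, let $M$ be $L\Cu$ plus the largest value of $\|Y^i\|/\sqrt T$ in the sample and an independent copy of it. All moments being bounded, $\E M^4\le N^{o(1)}$. For every $x\in\XN$, the costs $\|Y^i-Z^j(x)\|^2/T$ lie in $[0,M^2]$. Resampling one $Y^i$ thus changes every $\wh Q(x,\gamma)$ by at most $M^2/N$.

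Resampling one $V^j$ changes the other ranks in its block by at most one. The corresponding predictions move by at most $L\Cu/N$ in each coordinate, and their total weight is at most $1/R$. Prediction $j$ itself has weight $1/(NR)$. So $\wh Q(x,\gamma)$ changes by at most $3M^2/(NR)$. The Efron--Stein inequality gives $\Var(\Qmin)\le5\E M^4/N$, and therefore:
\begin{equation}\label{Qlow}
\Qmin\ge\EP(Y)N^{-2/T}-O_p(\delta_N).
\end{equation}

\paragraph{Part $\boldsymbol{(i)}$.} Let $(f,g)_\gamma=T^{-1}\sum_{i,j}\gamma_{ij}f_{ij}'g_{ij}$, with associated seminorm $|\cdot|_\gamma$. Write $Z=Z(\wh X)$ and $U=Y-Z$, viewed as arrays indexed by $(i,j)$. Since $\XN$ is convex, $(U,Z(x)-Z)_\gamma\le0$ for all $x\in\XN$. Moreover:
\begin{equation}\label{pyth}
\Qmin\le|U|_\gamma^2=|Y|_\gamma^2-|Z|_\gamma^2-2(U,Z)_\gamma .
\end{equation}
By Chebyshev's inequality, (\ref{load}), and (\ref{orth}):
$$|Y|^2_\gamma=\frac1T\sum_k\|A_k\|^2\Var(F_k)+O_p(\delta_N),\qquad|Z|^2_\gamma=\frac1T\sum_k\|A_k\|^2\Var(\wh F_k)+O_p(\delta_N).$$
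If $\Cl=0$ then $0\in\XN$, so $(U,Z)_\gamma\ge0$. The claim follows from (\ref{Qlow}) and (\ref{pyth}).

\paragraph{Part $\boldsymbol{(ii)}$.} The functions $F_k^{-1}$ and their squares have uniformly bounded variation. Hence the removed column means are $O(1/N)$, and the column variances of $x^0$ are $\Var(F_k)+O(1/N)$. With $Z^0=Z(x^0)$, applying (\ref{orth}) to $\theta x^0$ gives $|Z^0|^2_\gamma=|Y|^2_\gamma+O_p(\delta_N)$.

Let $\Delta=\max_{i,k}|\wh X_{ik}-x^0_{ik}|$. We have $|Z-Z^0|_\gamma\le L\Delta$, $|Z^0|_\gamma\le2L^2$, and $|U|_\gamma\le|Y-\theta Z^0|_\gamma\le3L^2$. The first-order condition at $x=\theta x^0$ gives:
$$(1-\theta)(U,Z)_\gamma\ge\theta(U,Z^0-Z)_\gamma\ge-3L^3\Delta .$$
Also $|Z|_\gamma^2\ge|Z^0|^2_\gamma-4L^3\Delta$. So (\ref{pyth}) implies $\Qmin\le10L^3\Delta/(1-\theta)+O_p(\delta_N)$, and (\ref{Qlow}) completes the proof.\qed

\subsection{Proof of Theorem \ref{thFE}}

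For a distribution $\Pi$ on $\mathbb{R}^2$, let $I(\Pi)$ be its mutual information and $c(\Pi)=\int(y-z)^2d\Pi$. The next lemma collects classical facts (Berger, 1971; Fix, 1978; Rose, 1994). We include a proof for completeness.

\begin{lemma}\label{lemRD}
Let $F_\varepsilon$ have a density, mean zero, and finite moments, and let $0<r<\infty$. The minimum in (\ref{DR}) is attained and positive. There is a $\lambda>0$ such that every $\Pi$ with first marginal $F_\varepsilon$ satisfies:
\begin{equation}\label{lagr}
I(\Pi)+\lambda c(\Pi)\ge r+\lambda D(r).
\end{equation}
All $\Pi$ that attain equality have the same second marginal $F_\varepsilon^{(r)}$. It has mean zero, finite moments, and variance $\Var(F_\varepsilon)-D(r)$. Its support is finite if that of $F_\varepsilon$ is bounded.
\end{lemma}

\begin{proof}
The minimum is attained by tightness and lower semicontinuity. It is positive because $I(\varepsilon;\varepsilon)=\infty$. The function $D$ is convex, and tends to zero by quantization. It thus has a supporting line of negative slope $-1/\lambda$ at $r$, which gives (\ref{lagr}). A minimizer in (\ref{DR}) attains equality. It also satisfies $\wt\varepsilon=\E(\varepsilon|\wt\varepsilon)$, since otherwise the conditional mean would do better. This gives the claims on moments.

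For a distribution $G$, define:
$$g_G(y)=\int e^{-\lambda(y-z)^2}G(dz),\qquad\Pi_G(dy,dz)=\frac{e^{-\lambda(y-z)^2}}{g_G(y)}F_\varepsilon(dy)G(dz).$$
For every $\Pi$ with first marginal $F_\varepsilon$:
$$I(\Pi)+\lambda c(\Pi)\le\KL(\Pi\|F_\varepsilon\otimes G)+\lambda c(\Pi)=\KL(\Pi\|\Pi_G)-\int\log g_G\,dF_\varepsilon,$$
with equality when $G$ is the second marginal of $\Pi$. It follows that, if $\Pi$ attains equality in (\ref{lagr}) and has second marginal $G$, then $\Pi=\Pi_G$ and $G$ maximizes $\int\log g_G\,dF_\varepsilon$.

By strict concavity of the logarithm, the functions $g_G$ of two maximizers agree $F_\varepsilon$-almost everywhere. Being analytic, they agree everywhere. Taking Fourier transforms shows that the maximizer is unique.

Lastly, since $\Pi_G$ has second marginal $G$, the function $z\mapsto\int e^{-\lambda(y-z)^2}g_G(y)^{-1}F_\varepsilon(dy)$ equals one $G$-almost everywhere. If $F_\varepsilon$ has bounded support, this function is analytic and vanishes at infinity. It then equals one at finitely many points only.
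\end{proof}

The lemma gives the last two claims of the theorem, which are immediate for $r=0$. We turn to convergence.

\paragraph{Upper bound.} We show that $\limsup\E\Qmin\le D(r)$. For $r=\infty$ this is (\ref{rinf}). Otherwise fix $\eta\in(0,1)$, and use a cell coupling for $\alpha$.

If $r=0$, set $\wt\varepsilon_t=0$, so that the density ratio is bounded. If $r>0$, draw $(\varepsilon_t,\wt\varepsilon_t)$ from a minimizer in (\ref{DR}) for $t\le(1-\eta)T$, and from $F_\varepsilon\otimes F^{(r)}_\varepsilon$ in the remaining periods, independently over $t$. By the law of large numbers, the density ratio is at most $e^{(1-\eta/2)rT}=o(N)$ with probability tending to one. In both cases the cost per period is at most $D(r)+O(\eta)+o(1)$. Apply Lemma \ref{lemUp} and let $\eta\to0$.

\paragraph{Separating the fixed effect.} Apply Lemma \ref{lemInfo} to $\wh X$, and write $X^*=(\alpha^*,\varepsilon_1^*,\dots,\varepsilon_T^*)$ and $\zeta=(\zeta_0,\zeta_1,\dots,\zeta_T)$. Let $\tau$ be uniform on $\{1,\dots,T\}$ and independent of everything else. Set:
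$$a_N=\E(\alpha^*-\zeta_0)^2,\qquad d_N=\E(\varepsilon^*_\tau-\zeta_\tau)^2,\qquad m=\frac1T\sum_t(\varepsilon_t^*-\zeta_t).$$
By part $(b)$, $\E m^2\le2T^{-1}(\Var(F_\varepsilon)+\E\zeta_\tau^2)+2\delta_N=o(1)(1+d_N)$. Hence:
$$\frac1T\E\|Y^*-Z^*\|^2=a_N+d_N+2\E[(\alpha^*-\zeta_0)m]\ge(1-o(1))(a_N+d_N)-o(1).$$
Together with part $(a)$ and the upper bound, this gives:
\begin{equation}\label{ad}
\limsup\,(a_N+d_N)\le D(r).
\end{equation}

\paragraph{Limit points.} Let $\Pi_N=\law(\varepsilon^*_\tau,\zeta_\tau\,|\,\Theta,\tau)$. By part $(c)$ and superadditivity, the expected relative entropy of its first marginal from $F_\varepsilon$ is $T^{-1}\sum_tI(\varepsilon_t^*;\Theta)\le\delta_N$. Likewise:
$$\E I(\Pi_N)\le\frac1T\sum_tI(\varepsilon_t^*;\zeta,\Theta)\le\frac{\log N}T+\delta_N .$$
The expected second moments of $\Pi_N$ are bounded by (\ref{ad}), so these random measures form a tight sequence. Let $\Pi$ be a limit in distribution along a subsequence. By lower semicontinuity and Fatou's lemma, $\Pi$ almost surely has first marginal $F_\varepsilon$, and:
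$$\E I(\Pi)\le r,\qquad\E c(\Pi)\le\liminf d_N\le D(r).$$
If $0<r<\infty$, these inequalities force equality in (\ref{lagr}) almost surely, and $\E c(\Pi)=D(r)$. If $r=0$, then $\Pi$ is a product measure, so $c(\Pi)=D(0)+\int z^2d\Pi$ and the last term must vanish. If $r=\infty$, then $c(\Pi)=0$. In every case $\Pi$ has second marginal $F^{(r)}_\varepsilon$ and $\E c(\Pi)=D(r)$. By (\ref{ad}), $d_N\to D(r)$ and $a_N\to0$.

\paragraph{Convergence in $\boldsymbol{W_2}$.} Along the subsequence, $(\varepsilon^*_\tau-\zeta_\tau)^2$ converges in distribution, and its mean converges to that of the limit. It is therefore uniformly integrable. Since $\varepsilon_\tau^*\sim F_\varepsilon$, so is $\zeta_\tau^2$. By (\ref{UI}), $\E\,W_2^2(\law(\zeta_\tau|\Theta,\tau),F^{(r)}_\varepsilon)\to0$. Every subsequence has a further subsequence of this kind, so these limits hold along the full sequence. Part $(b)$ then gives $\wh F_\varepsilon\avto F^{(r)}_\varepsilon$.

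Finally, $\E\,W_2^2(\law(\zeta_0|\Theta),\law(\alpha^*|\Theta))\le a_N\to0$. The measure $\law(\alpha^*|\Theta)$ is the conditional expectation of the empirical distribution of the $N$ true fixed effects. By convexity, its expected squared $W_2$ distance from $F_\alpha$ tends to zero. Part $(b)$ completes the proof.\qed

\subsection{Proof of Theorem \ref{thPT}}

Since $r>0$, we have $T=O(\log N)$, and so $T^2\delta_N\to0$. Let $(G_v,G_\varepsilon)$ be the claimed limits, and let $\wt X$ be the factor vector of model (\ref{PT}) with these shock distributions. They are centered, and have finite moments and nonvanishing characteristic functions. We apply Lemma \ref{lemInfo} to $\wh X$. The next lemma shows that it is enough to compare predicted outcomes after Gaussian smoothing.

\begin{lemma}\label{lemId}
Suppose that, for deterministic covariance matrices $\Gamma$ of bounded operator norm:
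\begin{equation}\label{smooth}
\E\,W_2^2\left(\law(Z^*|\Theta)*\Nor(0,\Gamma),\ \law(A\wt X)*\Nor(0,\Gamma)\right)=o(T).
\end{equation}
Then $\wh F_v\avto G_v$ and $\wh F_\varepsilon\avto G_\varepsilon$.
\end{lemma}

\begin{proof}
The square root of the second moment is $1$-Lipschitz in $W_2$, and smoothing adds $\tr\Gamma=O(T)$ to both second moments. Thus $\E\|Z^*\|^2=\E\|A\wt X\|^2+o(T)$. By Lemma \ref{lemInfo}$(b)$ and (\ref{load}):
\begin{equation}\label{mom}
\frac1T\sum_k\|A_k\|^2\,\E\zeta_k^2\to\Var(G_v)+2\Var(G_\varepsilon).
\end{equation}

Let $\tau$ be uniform on $\{3,\dots,T-2\}$ and independent of everything else. The window $(Z^*_{\tau-1},Z^*_\tau,Z^*_{\tau+1})$ is a fixed linear function of seven coordinates of $\zeta$. Let $\Pi_N$ be their distribution given $(\Theta,\tau)$. By (\ref{mom}) the expected second moments of $\Pi_N$ are bounded, so the sequence is tight.

Any limit point $\Pi$ is almost surely a product measure, by Lemma \ref{lemInfo}$(d)$ and Pinsker's inequality. Its marginals have finite variances by Fatou's lemma. They are centered, by Lemma \ref{lemInfo}$(b)$ and the bound on second moments, since each $\wh F_k$ is centered.

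Each period belongs to at most three windows. So (\ref{smooth}) implies that the $W_2$ distance between the two smoothed distributions of the window at $\tau$ tends to zero in probability. At any fixed argument, the characteristic function of the Gaussian window is bounded away from zero, and we can divide by it. Hence, under $\Pi$, the window almost surely has the same characteristic function as a window of $A\wt X$.

We now use the identification argument of Sz\'ekely and Rao (2000) and Bonhomme and Robin (2010). A window has five independent factors, which correspond to:
$$v_{\tau-1}-\varepsilon_{\tau-2},\qquad v_\tau,\qquad v_{\tau+1}+\varepsilon_{\tau+1},\qquad\varepsilon_{\tau-1},\qquad\varepsilon_\tau .$$
Their loadings $q_1,\dots,q_5$ are $e_1,e_2,e_3,e_1-e_2,e_2-e_3$. The joint characteristic function has no zeros, so each factor has a twice differentiable log-characteristic function $\psi_k$. The joint log-characteristic function has Hessian $\sum_k\psi_k''(q_k'\omega)q_kq_k'$ at $\omega\in\mathbb{R}^3$. The five matrices $q_kq_k'$ are linearly independent, and $\psi_k(0)=\psi_k'(0)=0$. So each $\psi_k$ is determined.

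It follows that $\law(\zeta_{v_\tau}|\Theta,\tau)\to G_v$ and $\law(\zeta_{\varepsilon_\tau}|\Theta,\tau)\to G_\varepsilon$, weakly in probability. By Fatou's lemma, $\liminf\E\zeta_{v_\tau}^2\ge\Var(G_v)$ and $\liminf\E\zeta^2_{\varepsilon_\tau}\ge\Var(G_\varepsilon)$. In view of (\ref{mom}), both second moments converge to these bounds, and the boundedly many factors outside the range of $\tau$ contribute $o(1)$ to (\ref{mom}). The result follows from (\ref{UI}) and Lemma \ref{lemInfo}$(b)$.
\end{proof}

It remains to verify (\ref{smooth}). By Lemma \ref{lemInfo}$(c)$ and Pinsker's inequality, $\law(Y^*|\Theta)$ and $\law(Y)$ can be coupled so that the two draws differ with probability $o(1)$. Since fourth moments are bounded, Cauchy--Schwarz gives:
\begin{equation}\label{Ytheta}
\E\,W_2^2(\law(Y^*|\Theta),\law(Y))=o(T).
\end{equation}
If $r=\infty$, then $\E\|Y^*-Z^*\|^2=o(T)$ by (\ref{rinf}), so (\ref{smooth}) holds with $\Gamma=0$. In the rest of the proof, $0<r<\infty$. In case $(i)$ we set $s=s_0$.

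\paragraph{Solving (\ref{sys}) in case $\boldsymbol{(ii)}$.} The function $\beta=2S/(s+\sqrt{s^2+4buS})$ is smooth, even, periodic, and positive. Let $\overline s=\langle Su\rangle/\langle u\rangle=\sigma_v^2+3\sigma_\varepsilon^2$. Fix $s\in[\sigma_v^2,\overline s]$. As $b$ increases from zero to infinity, $\langle\beta u\rangle$ decreases strictly from $\langle Su\rangle/s\ge\langle u\rangle$ to zero. The second equation in (\ref{sys}) thus has a unique root $b(s)$, which is continuous and strictly decreasing in $s$.

At $s=\sigma_v^2$ we have $b=\sigma_\varepsilon^2$ and $\beta\equiv1$, so the left side of the third equation is $\log(\overline\EP/\sigma_v^2)>2r$. At $s=\overline s$ we have $b=0$ and $\beta=S/s$, so it is zero. By continuity there is a solution with $\sigma_v^2<s<\overline s$ and $0<b<\sigma_\varepsilon^2$.

By the first equation, $1-\beta$ has the sign of $bu+s-S=(s-\sigma_v^2)+(b-\sigma_\varepsilon^2)u$. Multiplying these two functions, averaging, and using the second equation gives $(s-\sigma_v^2)\langle1-\beta\rangle\ge0$. Hence:
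\begin{equation}\label{dual}
\langle1-\beta\rangle\ge0,\qquad\langle(1-\beta)u\rangle=0 .
\end{equation}

\paragraph{Upper bound.} Let $d=s$ in case $(i)$, and $d=\langle(1-\beta)^2bu+s\beta\rangle$ in case $(ii)$. We first couple the initial $m$ coordinates of $Y$ and $\wt Z=A\wt X$ so that, as $m\to\infty$, the cost per period tends to $d$ and the density ratio $\ell_m$ satisfies $m^{-1}\log\ell_m\to r$ in probability. Let $W_1,W_2,\dots$ be i.i.d.\ standard normal and independent of $\wt Z$.

In case $(i)$, take $Y_t=\wt Z_t+\sqrt s\,W_t$. Then $\ell_m$ is the $\Nor(0,s\,\mathrm{Id})$ density at $Y-\wt Z$, divided by the density $f_m$ of $(Y_1,\dots,Y_m)$. For a stationary ergodic process with finite variance and finite differential entropy rate, $-m^{-1}\log f_m(Y_1,\dots,Y_m)$ converges almost surely to that rate (Barron, 1985). Hence $m^{-1}\log\ell_m\to\frac12\log(\overline\EP/s)=r$.

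In case $(ii)$, let $\Lambda$ be the $m\times m$ tridiagonal matrix with $2$ on the diagonal and $-1$ next to it. The two covariance matrices are $\sigma_v^2\mathrm{Id}+\sigma_\varepsilon^2\Lambda$ and $b\Lambda$. The eigenvalues of $\Lambda$ are $u(\omega_j)$, with $\omega_j=\pi j/(m+1)$. In an orthonormal eigenbasis, take:
$$Y_j=\beta(\omega_j)\wt Z_j+\sqrt{s\beta(\omega_j)}\,W_j .$$
By (\ref{sys}), $Y_j$ has the required variance $S(\omega_j)$. Moreover:
$$\log\ell_m=\frac12\sum_{j=1}^m\left(\log\frac{S(\omega_j)}{s\beta(\omega_j)}+\frac{Y_j^2}{S(\omega_j)}-W_j^2\right).$$
The two limits follow from Chebyshev's inequality and convergence of Riemann sums.

Now take $m=\lfloor(1-\eta)T\rfloor$. Extend $Y$ and $\wt Z$ to $T$ periods separately, each from its conditional distribution given its own first $m$ coordinates. The density ratio is still $\ell_m$, which is at most $e^{(1-\eta/2)rT}=o(N)$ with probability tending to one. The cost per period is at most $d+O(\eta)+o(1)$. Lemmas \ref{lemUp} and \ref{lemInfo}$(a)$ give, after letting $\eta\to0$:
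\begin{equation}\label{upPT}
\limsup T^{-1}\E\|Y^*-Z^*\|^2\le d .
\end{equation}

\paragraph{Toeplitz matrices.} For a smooth, even, $2\pi$-periodic $f$, let $\mathsf T(f)$ be the $T\times T$ matrix with entries $\langle f(\omega)\cos((t-t')\omega)\rangle$. We use the following standard facts (Gray, 2006), where $\|\cdot\|_F$ is the Frobenius norm. The eigenvalues of $\mathsf T(f)$ lie between $\min f$ and $\max f$, and $\|\mathsf T(f)\mathsf T(g)-\mathsf T(fg)\|_F^2=o(T)$. If $f>0$, then $\|\mathsf T(f)^{-1}-\mathsf T(1/f)\|_F^2=o(T)$ and $T^{-1}\log\det\mathsf T(f)\to\langle\log f\rangle$.

The covariance matrix of $Y$ is $\Sigma=\mathsf T(S)$. Set $B=\mathrm{Id}$ in case $(i)$, and $B=\mathsf T(\beta)$ in case $(ii)$.

\paragraph{The matching residual is nearly Gaussian.} Define:
$$J_N=\E\KL\left(\law(Y^*|\zeta,\Theta)\,\big\|\,\Nor(BZ^*,sB)\right)\ge0 .$$
We show that $J_N=o(T)$. Writing out the Gaussian density gives:
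$$2J_N=2I(Y^*;\zeta,\Theta)-2h(Y)+\log\det(2\pi sB)+\frac1s\E\left[(Y^*-BZ^*)'B^{-1}(Y^*-BZ^*)\right].$$
The last expectation equals:
$$\E\|Y^*-Z^*\|^2+\tr((B^{-1}-\mathrm{Id})\Sigma)-\E[Z^{*\prime}(\mathrm{Id}-B)Z^*].$$

In case $(ii)$, the number $A_k'(\mathrm{Id}-B)A_k$ is $\langle1-\beta\rangle$ if $A_k=e_t$, and $\langle(1-\beta)u\rangle$ if $A_k=e_t-e_{t+1}$. Both are non-negative by (\ref{dual}). Lemma \ref{lemInfo}$(b)$ controls the cross terms, so:
$$\E[Z^{*\prime}(\mathrm{Id}-B)Z^*]\ge-O(T^2\delta_N)=o(1).$$
This step uses the factor structure, since $\mathrm{Id}-B$ need not be positive semidefinite. In case $(i)$ the same term is zero. By Lemma \ref{lemInfo}$(c)$ and (\ref{upPT}), in both cases:
$$\frac{2J_N}T\le\left[2r-\log\overline\EP+\frac1T\log\det(sB)\right]-1+\frac1s\left[d+\frac1T\tr((B^{-1}-\mathrm{Id})\Sigma)\right]+o(1).$$

The first bracket tends to zero, by the definition of $s_0$ in case $(i)$ and by (\ref{sys}) in case $(ii)$. The second bracket equals $s$ in case $(i)$. In case $(ii)$ we have $(1/\beta-1)S=(1-\beta)(\beta bu+s)$, so it tends to:
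$$\left\langle(1-\beta)^2bu+s\beta+(1-\beta)(\beta bu+s)\right\rangle=b\langle(1-\beta)u\rangle+s=s .$$
Hence $J_N=o(T)$.

\paragraph{Verification of (\ref{smooth}).} Talagrand's (1996) inequality states that $W_2^2(\mu,\Nor(a,\Omega))\le2\|\Omega\|\KL(\mu\|\Nor(a,\Omega))$ for every distribution $\mu$, where $\|\Omega\|$ is the operator norm. Apply it given $(\zeta,\Theta)$, and average over $\zeta$ using convexity. Together with (\ref{Ytheta}), this yields:
$$\E\,W_2^2\left(\law(BZ^*|\Theta)*\Nor(0,sB),\ \law(Y)\right)=o(T).$$
The norm of $B^{-1}$ is bounded. With $\Gamma=sB^{-1}$, it follows that:
$$\E\,W_2^2\left(\law(Z^*|\Theta)*\Nor(0,\Gamma),\ \law(B^{-1}Y)\right)=o(T).$$

In case $(i)$, $\law(B^{-1}Y)=\law(A\wt X)*\Nor(0,\Gamma)$, so this is (\ref{smooth}). In case $(ii)$ these two distributions are centered Gaussians, with covariance matrices $\Sigma_1=B^{-1}\Sigma B^{-1}$ and $\Sigma_2=b\,\mathsf T(u)+sB^{-1}$. Since $S/\beta^2=bu+s/\beta$, we have $\|\Sigma_1-\Sigma_2\|_F^2=o(T)$. By the Powers--St\o rmer inequality, their squared $W_2$ distance is at most:
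$$\|\Sigma_1^{1/2}-\Sigma_2^{1/2}\|_F^2\le\sqrt T\,\|\Sigma_1-\Sigma_2\|_F=o(T).$$
So (\ref{smooth}) holds in this case too, and Lemma \ref{lemId} completes the proof.\qed

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Arellano, M., and S. Bonhomme (2019): ``Recovering Latent Variables by Matching,'' arXiv:1912.13081.

Bai, Y., X. Wu, and A. \"Ozg\"ur (2020): ``Information Constrained Optimal Transport: From Talagrand, to Marton, to Cover,'' arXiv:2008.10249.

Barron, A. R. (1985): ``The Strong Ergodic Theorem for Densities: Generalized Shannon--McMillan--Breiman Theorem,'' \textit{Annals of Probability}, 13.

Berger, T. (1971): \textit{Rate Distortion Theory}. Prentice-Hall.

Bernton, E., P. E. Jacob, M. Gerber, and C. P. Robert (2019): ``On Parameter Estimation with the Wasserstein Distance,'' \textit{Information and Inference}, 8.

Bonhomme, S., and J.-M. Robin (2010): ``Generalized Non-Parametric Deconvolution with an Application to Earnings Dynamics,'' \textit{Review of Economic Studies}, 77.

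Cuff, P. (2013): ``Distributed Channel Synthesis,'' \textit{IEEE Transactions on Information Theory}, 59.

Feizi, S., F. Farnia, T. Ginart, and D. Tse (2017): ``Understanding GANs: the LQG Setting,'' arXiv:1710.10793.

Fix, S. L. (1978): ``Rate Distortion Functions for Squared Error Distortion Measures,'' \textit{Proceedings of the 16th Allerton Conference}.

Gray, R. M. (2006): ``Toeplitz and Circulant Matrices: A Review,'' \textit{Foundations and Trends in Communications and Information Theory}, 2.

Liu, J. (2026): ``Two-Sided Bounds for Entropic Optimal Transport via a Rate-Distortion Integral,'' arXiv:2604.14061.

Mao, M. Z., R. M. Gray, and T. Linder (2011): ``Rate-Constrained Simulation and Source Coding i.i.d.\ Sources,'' \textit{IEEE Transactions on Information Theory}, 57.

Rigollet, P., and J. Weed (2018): ``Entropic Optimal Transport Is Maximum-Likelihood Deconvolution,'' \textit{Comptes Rendus Math\'ematique}, 356.

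Rose, K. (1994): ``A Mapping Approach to Rate-Distortion Computation and Analysis,'' \textit{IEEE Transactions on Information Theory}, 40.

Saldi, N., T. Linder, and S. Y\"uksel (2015): ``Randomized Quantization and Source Coding with Constrained Output Distribution,'' \textit{IEEE Transactions on Information Theory}, 61.

Shannon, C. E. (1959): ``Coding Theorems for a Discrete Source with a Fidelity Criterion,'' \textit{IRE National Convention Record}, Part 4.

Sz\'ekely, G. J., and C. R. Rao (2000): ``Identifiability of Distributions of Independent Random Variables by Linear Combinations and Moments,'' \textit{Sankhy\=a A}, 62.

Talagrand, M. (1996): ``Transportation Cost for Gaussian and Other Product Measures,'' \textit{Geometric and Functional Analysis}, 6.

Weissman, T., and E. Ordentlich (2005): ``The Empirical Distribution of Rate-Constrained Source Codes,'' \textit{IEEE Transactions on Information Theory}, 51.

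Yang, Y., S. Eckstein, M. Nutz, and S. Mandt (2023): ``Estimating the Rate-Distortion Function by Wasserstein Gradient Descent,'' arXiv:2310.18908.

}

\end{document}
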